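# Support Recovery in Phase Retrieval with Log-Concave Noise: Order-Optimal Limits from Approximate to Exact Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong and Scarlett showed that order $k\log(p/k)$ noisy phaseless Gaussian measurements identify all but a fixed fraction of the support of a $k$-sparse vector in $\mathbb C^p$, in several sparsity regimes. We determine how far this fraction can be reduced. For complex Gaussian non-zero entries, any known log-concave noise density, and signal-to-noise ratio bounded above, we find up to constant factors the number of measurements needed to make fewer than $m$ mistakes with a fixed probability. The result holds for $1\le m\le k/2\le p/4$ with $p/m$ large. For fixed noise and signal power and $k=o(p)$, it gives a dichotomy for $O(k\log(p/k))$ measurements. If the noise density is continuous, the fraction of mistakes cannot vanish. If it is discontinuous, the fraction can be reduced to order $1/\log(p/k)$ and no further. Under uniform noise, exact recovery takes order $k\log p+k^{3/2}\sqrt{\log p}$ measurements. We also characterize exact recovery when the non-zero magnitudes are arbitrary and known up to a large constant factor. The main tool is a converse that keeps the non-zero values hidden from the decoder.

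## I. Introduction

In phase retrieval, a vector $\beta\in\mathbb C^p$ is observed through intensities $Y=|\langle X,\beta\rangle|^2+Z$, where $X$ is known and $Z$ is noise. We ask how many such observations are needed to locate the non-zero entries of a sparse $\beta$, and how the answer depends on the law of $Z$.

### A. Sparse Phase Retrieval

A $k$-sparse vector can be stably estimated from a number of random intensities that is linear in $k$ up to logarithms [2]. Semidefinite programming succeeds with $O(k^2\log p)$ intensities [3]. Small estimation error does not, however, identify the weakest non-zero entries.

### B. Support Recovery

The limits of support recovery in the linear model with Gaussian noise were studied in [4], [5], and general observation models in [6], [7]. Luneau, Barbier and Macris [8] found sharp transitions for generalized linear models with vanishing sparsity.

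The closest work is that of Truong and Scarlett [1], who treated phase retrieval with a fixed fraction of mistakes. They allowed any log-concave noise for discrete non-zero entries, and assumed Gaussian noise for Gaussian entries. Their open problems include exact recovery and tighter bounds at low signal-to-noise ratio (SNR).

The log-concave class contains laws of infinite Fisher information, such as the uniform and exponential laws. Estimation rates under such noise are classically governed by Hellinger distance [9]–[11]. Yi and Neykov [12] bounded the estimation error in dense and sparse regression with uniform noise. Compton and Schramm [13] studied regression with unknown symmetric log-concave noise. We are not aware of earlier matching bounds for support recovery over the whole log-concave class.

### C. Contributions

Under the assumptions of Section II, we prove the following.

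- For Gaussian non-zero entries, Theorem 1 gives the order of the sample complexity, from exact recovery up to $k/2$ mistakes. Its constants are uniform over log-concave noise with SNR bounded above. Corollary 2 deduces how far the distortion in [1, Theorem 2] can be lowered.
- For arbitrary magnitudes known up to a large constant factor, Theorem 3 gives the order of the minimax sample complexity of exact recovery.
- Both answers contain a term caused by the unknown non-zero values. It can exceed the mutual information bounds used in [1], [6] by a polynomial factor. We obtain it from a lower bound on the density of a random projection of the posterior (Lemma 9).

The idea that many unknown coefficients act as additional noise is known in high-dimensional regression [14], [15]. Lemma 9 combines the Fourier method for smoothness of typical projections [16] with a Remez-type interpolation argument [17]. Related results give pointwise estimates for marginals of log-concave measures [18] and tail lower bounds for general measures [19]. We need a pointwise bound, and the phase retrieval posterior is not log-concave.

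### D. Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and inner products are linear in the first argument. We write $\beta_T$ for the restriction of $\beta$ to $T$, and $x\asymp y$ when $x/y$ lies between two positive constants. Constants $c,C>0$ may change between lines. We set

$$H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad \operatorname{dist}(\beta,\beta')=\min_{|\zeta|=1}\|\beta-\zeta\beta'\|.$$

### E. Structure of the Paper

Section II states the results, and Section III collects the tools. Sections IV and V prove the two theorems, and Section VI concludes. The longer auxiliary proofs are in the appendices.

## II. Problem Setup and Main Results

### A. Model and Assumptions

The vector $\beta\in\mathbb C^p$ has support $S$ of size $k\le p/2$. The decoder observes $n$ independent copies of $(X,Y)$, where

$$Y=|\langle X,\beta\rangle|^2+Z,\qquad X\sim\mathcal{CN}(0,I_p).$$

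The noise $Z$ is independent of $X$ and has a log-concave density $f$, which we take to be upper semicontinuous. We write $P_\beta$ for the law of one pair, in any dimension.

The decoder knows $f$, $k$ and the signal model. It may be randomized and has no computational constraint. Its output $\hat S$ *succeeds at level $m$* if

$$|S\setminus\hat S|<m\quad\text{and}\quad|\hat S\setminus S|<m.$$

The criterion in [1] is $m=\lfloor\alpha^*k\rfloor$ with $\alpha^*$ fixed. Exact recovery is $m=1$.

The noise enters our formulas through its Hellinger modulus

$$\omega(t)=1-\int\sqrt{f(z)f(z-t)}\,dz.$$

### B. Overview of Main Results

**Gaussian setting.** Let $S$ be uniformly random and $\beta_S\sim\mathcal{CN}(0,\frac{c_\beta}{k}I_k)$, as in [1, Theorem 2]. Let $P_e(m)$ be the smallest probability of failure at level $m$. Define

$$\alpha=\frac mk,\qquad L=\log\frac pm,\qquad n^*=\frac{\alpha kL}{\omega(c_\beta\alpha)}+\frac{k}{\omega\big(c_\beta\sqrt{\alpha/L}\big)}.\tag{1}$$

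**Theorem 1.** For every $A>0$ and $\eta\in(0,1)$ there are constants $c,C,L_0>0$ with the following property. If $c_\beta\|f\|_\infty\le A$, $1\le m\le k/2$ and $L\ge L_0$, then

$$n\ge Cn^*\ \Longrightarrow\ P_e(m)\le\eta,\qquad\qquad n\le cn^*\ \Longrightarrow\ P_e(m)\ge1-\eta.$$

*Proof.* See Section IV. ∎

For fixed $f$ and $c_\beta$, the formula gives the following orders.

| Noise | $\omega(t)$ as $t\downarrow0$ | $n^*$ | Exact recovery |
|---|---|---|---|
| Gaussian | $t^2$ | $kL/\alpha$ | $k^2\log p$ |
| Gamma, shape $a\in(1,2)$ | $t^a$ | $kL\alpha^{1-a}+k(L/\alpha)^{a/2}$ | $k^a\log p+k^{1+a/2}(\log p)^{a/2}$ |
| Uniform or exponential | $t$ | $kL+k\sqrt{L/\alpha}$ | $k\log p+k^{3/2}\sqrt{\log p}$ |

No log-concave law improves on the last row, because $\omega(t)\le\|f\|_\infty t$. The theorem also permits $c_\beta\to0$, in which case the three rows are multiplied by $c_\beta^{-2}$, $c_\beta^{-a}$ and $c_\beta^{-1}$ respectively.

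**Corollary 2.** Fix $f$ and $c_\beta$, and let $p\to\infty$ with $2\le k=o(p)$.

1. If $f$ is discontinuous, then for each $\eta>0$ there is a $C$ such that $n\ge Ck\log(p/k)$ eventually gives $P_e(\lceil k/\log(p/k)\rceil)\le\eta$. This is exact recovery when $k\le\log(p/k)$.
2. For every $f$, if $n=O(k\log(p/k))$ and $\alpha=o(1/\log(p/k))$, then $P_e(m)\to1$.
3. If $f$ is continuous, $n=O(k\log(p/k))$ and $\alpha\to0$, then $P_e(m)\to1$.

The second term of (1) has an informal explanation. Take $c_\beta=1$. Even with $S$ known, the values are determined only up to an error $\delta$ with $n\omega(\delta)\approx k$, or $\delta/\sqrt k$ per coordinate. To stand out among $e^L$ competitors, an entry must exceed $\delta\sqrt{L/k}$. The $m$-th smallest entry has size about $\sqrt m/k$, so $\delta$ must be at most about $\sqrt{\alpha/L}$.

**Prescribed magnitudes.** Fix $0<b_1\le\dots\le b_k$. Let $\mathcal B_K(b)$ consist of the vectors with $k$ non-zero entries that can be listed so that the $i$-th has modulus in $[b_i,Kb_i]$. Define

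$$v_\ell=\sum_{i\le\ell}b_i^2,\qquad \Gamma_\ell=\ell\log\frac{ep}{\ell},\tag{2}$$

$$n_1=\max_{1\le\ell\le k}\frac{\Gamma_\ell}{\omega(\|b\|\sqrt{v_\ell})},\qquad n_2=\frac{k}{\omega\big(\|b\|\,b_1\sqrt{k/\log p}\big)}.$$

**Theorem 3.** For each $\eta\in(0,1)$ there is a $K_0$ such that, for all $K\ge K_0$ and $A>0$, there are constants $c,C,p_0>0$ with the following property. Suppose that $\|b\|^2\|f\|_\infty\le A$ and $p\ge p_0$.

1. If $n\ge C(n_1+n_2)$, some decoder has $\mathbb P[\hat S\ne S]\le1/p$ for every $\beta\in\mathcal B_K(b)$.
2. If $n\le c(n_1+n_2)$, every decoder has $\sup_{\beta\in\mathcal B_K(b)}\mathbb P[\hat S\ne S]\ge1-\eta$.

*Proof.* See Section V. ∎

**Comparison to existing converses.** The converse in [1, Theorem 4], taken from [6], reveals the non-zero values and divides a log-cardinality by a mutual information. That ratio is $O(n_1)$. Moreover, $O(n_1)$ measurements suffice when all non-zero entries equal one known number. Section V-C proves both statements.

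For example, take uniform noise, $k=p/2$ and $b_i=k^{-1/2}$. Then $O(k)$ measurements suffice for known equal values, whereas $\mathcal B_K(b)$ requires order $k\sqrt{\log k}$. Under Gaussian noise, $n_2=O(n_1)$ always, so the effect disappears.

## III. Auxiliary Results

In this section and the appendices, $\|f\|_\infty\le A$ and $K\ge2$. Constants depend only on $A$ and $K$ unless stated otherwise.

### A. Log-Concavity Properties

**Lemma 4.** The function $\omega$ is even and is non-decreasing on $[0,\infty)$. For $0<s\le t$,

$$0<\omega(t)\le At,\qquad \frac{1}{2(1+At)}\cdot\frac ts\le\frac{\omega(t)}{\omega(s)}\le4\,\frac{t^2}{s^2}.\tag{3}$$

For fixed $f$ and $t\downarrow0$, we have $\omega(t)=o(t)$ if $f$ is continuous, and $\omega(t)=\Theta(t)$ otherwise.

In particular, multiplying the argument of $\omega$ by a constant changes its value by at most a constant factor. We use this without further comment.

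**Lemma 5.**

(i) If $\|\beta\|,\|\beta'\|\in[1/K,K]$, then $H^2(P_\beta,P_{\beta'})\asymp\omega(\operatorname{dist}(\beta,\beta'))$.

(ii) Let $\|a\|\le K$ and $0<\delta\le K$. There is a law $Q$ for $(X,Y)$, with the same Gaussian marginal for $X$, such that

$$\mathbb E_{P_\beta^n}\frac{dP_\beta^n}{dQ^n}\le e^{Cn\omega(\delta)}\qquad\text{whenever }\|\beta-a\|\le\delta.$$

*Proof of Lemmas 4 and 5.* See Appendix A. ∎

### B. General Achievability Bound

**Proposition 6.** Let $0<b_1\le\dots\le b_k$ and $1\le m\le k$. In the notation of (2), suppose that

$$n\ge C\left[\max_{m\le\ell\le k}\frac{\Gamma_\ell}{\omega(\sqrt{v_\ell})}+\frac{k}{\omega(\sqrt{kv_m/\Gamma_m})}\right].\tag{4}$$

Then some decoder succeeds at level $m$ with probability at least $1-1/p$ for every $\beta$ that has $\|\beta\|\in[1/K,K]$ and whose $i$-th smallest non-zero modulus is at least $b_i$ for all $i$.

*Proof.* See Appendix B. ∎

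### C. General Converse Bounds

The first converse uses a genie, as in [6].

**Proposition 7.** Fix $k$ non-zero values with total norm at most $K$. Suppose that $k-\ell$ of them occupy known positions. Suppose that the other $\ell$ have total norm at most $\delta\le K$ and occupy uniformly random distinct positions among the rest. Then every decoder satisfies

$$\mathbb P[\text{success at level }m]^2\le e^{Cn\omega(\delta)}\times\begin{cases}e^{-\Gamma_\ell/3}&\text{if }m=1,\\ (24m/p)^m&\text{if }\ell=2m.\end{cases}$$

*Proof.* Apply Lemma 5(ii) with $a$ equal to the known part of $\beta$. By Cauchy–Schwarz, the left side is at most $e^{Cn\omega(\delta)}$ times the success probability when the data are drawn from $Q^n$, independently of the hidden positions. It therefore suffices to bound the success probability of a fixed $\hat S$.

For $m=1$, this is at most

$$\binom{p-k+\ell}{\ell}^{-1}\le\Big(1+\frac p{2\ell}\Big)^{-\ell}\le e^{-\Gamma_\ell/3},$$

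because $(1+y/2)^3\ge ey$ for $y\ge2$.

For $\ell=2m$, success requires $\hat S$ to have at most $3m$ elements outside the known positions, and at least $m$ hidden positions to fall among them. This has probability at most $\binom{2m}{m}(6m/p)^m\le(24m/p)^m$. ∎

The second converse concerns the following *hidden index problem*. Given $a\in\mathbb C^k$ and $s>0$, draw $\theta\sim\mathcal{CN}(a,s^2I_k)$. Put $\theta_1,\dots,\theta_{k-1}$ in positions $1,\dots,k-1$ of $\beta$, and put $\theta_k$ in a uniformly random position $J\in\{k,\dots,p\}$. The decoder knows $a$ and $s$, but not $\theta$. It outputs a list of at most $m$ positions.

By unitary invariance of the measurements, the largest probability that the list contains $J$ depends on $a$ only through

$$r=\|a\|,\qquad \tau=\frac{|a_k|}{\|(a_1,\dots,a_{k-1})\|}.$$

Denote this probability by $\psi_r(\tau)$.

**Proposition 8.** Let $\gamma\in(0,1)$, and let $L=\log(p/m)$ be sufficiently large in terms of $\gamma$. There is a number $\kappa=\kappa(\gamma,L)\ge c_\gamma\sqrt L$, where $c_\gamma>0$ depends only on $\gamma$, with the following property. If

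$$k\ge L,\qquad 4s\sqrt k\le r\le K,\qquad n\,\omega(s\sqrt k)\le ck,$$

then, for $R=\kappa s/r$,

$$\int_0^R\psi_r(\tau)\,2\tau\,d\tau\le\gamma R^2.\tag{5}$$

*Proof.* See Appendix C. ∎

### D. Densities of Random Projections

For a measure $\nu$ on $\mathbb C^d$ and a unit vector $w$, let $g_w$ denote the density on $\mathbb C$ of the image of $\nu$ under $u\mapsto\langle u,w\rangle$. Proposition 8 rests on the following lemma.

**Lemma 9.** There are absolute constants $c_0,C_0>0$ with the following property. Let $\nu$ have total mass in $[1/2,1]$ and be supported on $\{\|u\|\le6\sqrt d\}$. Suppose that, for all $\rho>0$, every ball of radius $\rho$ has mass at most $(81\rho^2/d)^d$.

Let $1\le N\le d-3$ be an integer. Let $w$ be uniform on the unit sphere, and let $z$ be independent and uniform on the disc $\{|z|\le c_0\sqrt N\}$. Then $g_w$ almost surely exists and is continuous, and for every $\varepsilon\in(0,1)$,

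$$\mathbb P\big[g_w(z)\le(\varepsilon/90)^N\big]\le\varepsilon+C_0/N.$$

*Proof.* See Appendix D. ∎

## IV. Proof of Theorem 1 (Gaussian $\beta_S$)

Replacing $(\beta,Z)$ by $(\beta/\sqrt{c_\beta},Z/c_\beta)$, we may assume that $c_\beta=1$ and $\|f\|_\infty\le A$. Constants in this section depend only on $A$ and $\eta$. We generate $\beta$ by placing i.i.d. values $\theta_1,\dots,\theta_k$ at uniformly random distinct positions $J_1,\dots,J_k$. Each $|\theta_i|^2$ is exponential with mean $1/k$.

### A. Achievability

Let $b_i=\sqrt{\rho i}/k$. The $i$-th smallest modulus is below $b_i$ with probability at most $\binom ki(\rho i/k)^i\le(e\rho)^i$. Also, $\|b\|^2\ge\rho/2$ and $\mathbb P[\|\beta\|>K]\le K^{-2}$. Choosing $\rho$ small and then $K$ large, we find that $\beta$ satisfies the conditions of Proposition 6 with probability at least $1-\eta/2$.

Here $v_\ell\asymp\ell^2/k^2$ and $\Gamma_m\asymp mL$. For $\ell\ge m$, we have $\Gamma_\ell/\ell\le\Gamma_m/m$, and (3) gives $\omega(\ell/k)\ge c(\ell/m)\omega(\alpha)$. Hence the first term in (4) is at most $CmL/\omega(\alpha)$. Since $kv_m/\Gamma_m\asymp\alpha/L$, the second is at most $Ck/\omega(\sqrt{\alpha/L})$.

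Thus $n\ge Cn^*$ gives $P_e(m)\le\eta/2+1/p\le\eta$.

### B. Converse

By the upper bound in (3), $n^*$ is at most five times its first term if $\alpha L\ge1$, and at most five times its second term otherwise.

**Case 1: $\alpha L\ge1$.** By the formula for the means of exponential order statistics, the $\ell$ smallest of the $|\theta_i|^2$ have expected sum

$$\frac1k\sum_{j=0}^{\ell-1}\frac{\ell-j}{k-j}\le\frac{\ell^2}{k^2}.$$

With probability at least $1-5/K^2$, therefore, $\|\beta\|\le K$ and the $2m$ smallest values have norm at most $K\alpha$.

Reveal all the values, and the positions of all but these $2m$. If $n\le cn^*$, Proposition 7 bounds the success probability by

$$\frac5{K^2}+\big(e^{mL/4}(24e^{-L})^m\big)^{1/2}.$$

This is at most $\eta$ when $K$ and $L_0$ are large.

**Case 2: $\alpha L<1$.** Now $k>mL\ge L$. We show that many entries are too weak to be found.

*Step 1: Split the values.* Set $t=128/\eta$ and $\gamma=\eta/512$. Take $\kappa$ from Proposition 8, and let

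$$s=\frac{\sqrt{tm}}{k\kappa},\qquad\text{so that}\qquad s\sqrt k\le C\sqrt{\alpha/L}\le C/L.$$

Generate $a\sim\mathcal{CN}(0,(k^{-1}-s^2)I_k)$ and then $\theta\sim\mathcal{CN}(a,s^2I_k)$. This gives $\theta$ its correct law.

For large $L_0$, the event $\mathcal E=\{r=\|a\|\in[1/2,2]\}$ has probability at least $1-\eta/4$. On $\mathcal E$, the hypotheses of Proposition 8 hold with $K=2$ whenever $n\le cn^*$.

*Step 2: Count the weak entries.* Let $\tau_i=|a_i|/(r^2-|a_i|^2)^{1/2}$. Call $i$ *weak* if $\tau_i\le R=\sqrt{tm}/(kr)$.

On $\mathcal E$, and for large $L_0$, every $i$ with $|a_i|\le\sqrt{tm}/(2k)$ is weak. The number of indices satisfying this last inequality is binomial, with mean at least $k(1-e^{-t\alpha/4})\ge tm/8$. By Chebyshev's inequality, it is at least $tm/16$ except with probability $32/t=\eta/4$.

*Step 3: Bound the number of weak entries found.* Fix $i$, and condition on $a$ and all positions other than $J_i$. After relabeling, this is the hidden index problem.

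Remove the known positions from $\hat S$. Use the result as a list if it has at most $m$ elements, and use the empty list otherwise. The first alternative holds whenever $\hat S$ succeeds. Hence

$$\mathbb P[\text{success},\ J_i\in\hat S\mid a]\le\psi_r(\tau_i).$$

The variable $\tau_i^2$ is independent of $r$ and has density $(k-1)(1+y)^{-k}\le k$. Let $W$ count the weak indices $i$ with $J_i\in\hat S$. On $\mathcal E$ we have $k^2R^2\le4tm$, so summing (5) over $i$ gives

$$\mathbb E\big[W\,\mathbf 1\{\text{success}\}\,\mathbf 1_{\mathcal E}\big]\le4\gamma tm.$$

*Step 4: Combine.* If there are at least $tm/16$ weak indices, success forces $W\ge tm/16-m\ge tm/32$. Markov's inequality now gives

$$\mathbb P[\text{success}]\le\eta/4+\eta/4+128\gamma<\eta.\qquad∎$$

### C. Proof of Corollary 2

Let $L'=\log(p/k)$, so that $L=L'+\log(1/\alpha)\ge L'\to\infty$. We apply Theorem 1 and Lemma 4.

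In part 1, $1/\alpha\le L'$ and $L\le2L'$, so $n^*=O(kL+k\sqrt{L/\alpha})=O(kL')$. In part 2, the second term of (1) gives $n^*/(kL')\ge c(\alpha L')^{-1/2}\to\infty$. In part 3, the first term gives $n^*/(kL')\ge\alpha/\omega(c_\beta\alpha)\to\infty$. In the last two cases, the converse applies for every $\eta$. ∎

## V. Proof of Theorem 3 (Prescribed Magnitudes)

By scaling, assume that $\|b\|=1$ and $\|f\|_\infty\le A$. Here $m=1$ and $L=\log p$.

### A. Achievability

Every $\beta\in\mathcal B_K(b)$ satisfies the conditions of Proposition 6. Since $v_1=b_1^2$ and $\Gamma_1\asymp L$, condition (4) holds when $n\ge C(n_1+n_2)$.

### B. Converse

It suffices to treat $n\le cn_1$ and $n\le cn_2$ separately.

Suppose that $n\le cn_1$, and let $\ell$ attain the maximum defining $n_1$. Apply Proposition 7 to the values $b_1,\dots,b_k$, hiding the positions of the first $\ell$. The average success probability is at most $e^{-\Gamma_\ell/12}\le p^{-1/12}\le\eta$.

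Now suppose that $n\le cn_2$. If $k<L$, then (3) gives $n_2\le4L/\omega(b_1)\le4n_1$, and the previous case applies. So assume that $k\ge L$, and note that $b_1\le k^{-1/2}$.

Take $\gamma=\eta/2$ in Proposition 8, and set

$$s=\frac{8b_1}{\kappa},\qquad D=\max\Big\{1,\frac{8\sqrt2}{c_\gamma}\Big\},\qquad r=2(D+1),\qquad K_0=3r.$$

Then $s\sqrt k\le8/\kappa$ and $s\sqrt k\le(8/c_\gamma)b_1\sqrt{k/L}$. The hypotheses of Proposition 8 therefore hold for large $p$ and small $c$, with $R=8b_1/r$. By (5), some $\tau\in[R/2,R]$ has $\psi_r(\tau)\le4\gamma/3$.

Choose a vector $a$ with these values of $r$ and $\tau$ by setting

$$a_k=\frac{r\tau}{\sqrt{1+\tau^2}},\qquad a_i=\frac{r\,b_{i+1}}{\sqrt{(1+\tau^2)(1-b_1^2)}}\quad(i<k).$$

For large $p$, we have $a_k\in[3b_1,8b_1]$ and $a_i\in[rb_{i+1}/2,\,2rb_{i+1}]$. Moreover,

$$\mathbb P\Big[\max_{i<k}|\theta_i-a_i|>Db_1\Big]\le ke^{-2L},\qquad \mathbb P[|\theta_k-a_k|>b_1]=e^{-\kappa^2/64}.$$

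Outside these two events, the signal in the hidden index problem lies in $\mathcal B_{K_0}(b)\subseteq\mathcal B_K(b)$. For large $p$, this has probability at least $2/3$.

Exact recovery identifies $J$. The worst-case success probability over $\mathcal B_K(b)$ is therefore at most $\frac32\cdot\frac{4\gamma}3=\eta$. ∎

### C. The Role of the Unknown Values

We justify the comparison made in Section II. Fix $\beta\in\mathcal B_K(b)$ and $T\subseteq S$ with $|T|=\ell$. The mutual information used in [1] is $I=I(X_T;Y\mid X_{S\setminus T})$.

Move the entries on $T$ to positions outside $S$, obtaining $\beta'$. Then $\operatorname{dist}(\beta,\beta')^2\ge2v_\ell$. Both $P_\beta$ and $P_{\beta'}$ have relative entropy $I$ with respect to the law in which $Y$ is drawn given $X_{S\setminus T}$ alone. Relative entropy is at least $2H^2$, so the triangle inequality and Lemma 5(i) give

$$I\ge\tfrac12H^2(P_\beta,P_{\beta'})\ge c\,\omega(\sqrt{v_\ell}).$$

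Hence $\log\binom{p-k+\ell}{\ell}/I\le Cn_1$.

If all non-zero entries equal one known number, maximum likelihood prefers a given support with $\ell$ wrong positions with probability at most $e^{-cn\omega(\sqrt{v_\ell})}$. This follows from the Bhattacharyya bound and Lemma 5(i). There are at most $e^{2\Gamma_\ell}$ such supports, so $Cn_1$ measurements suffice.

## VI. Conclusion

With Gaussian non-zero entries, fixed SNR and $O(k\log(p/k))$ measurements, the fixed distortion of [1] can be made to vanish exactly when the log-concave noise density has a jump. It can then be lowered to order $1/\log(p/k)$. Uncertainty about the non-zero values prevents any further improvement.

Unlike the bounds of [1] at fixed distortion, ours do not give explicit leading constants. Those constants, the case of growing SNR, and efficient decoding are not addressed here.

## Appendix A. Proof of Lemmas 4 and 5 (Log-Concavity Properties)

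### A. Proof of Lemma 4

Marginals of log-concave functions are log-concave [20]. Thus $1-\omega$ is log-concave. It is also even and equals one at zero, so $\omega$ is non-decreasing on $[0,\infty)$. A density differs from its non-trivial translates, so $\omega(t)>0$. Unimodality gives

$$\omega(t)\le\tfrac12\int|f(z)-f(z-t)|\,dz\le At.$$

Let $\lambda=t/s$. Log-concavity gives $1-\omega(t)\le(1-\omega(s))^\lambda$, so $\omega(t)\ge\frac12\min\{1,\lambda\omega(s)\}$. Since $\lambda\omega(s)\le At$, the lower bound in (3) follows. The triangle inequality for $H$ gives $\omega(t)\le\lceil\lambda\rceil^2\omega(s)$, which proves the upper bound.

If $f$ is continuous, then $\sqrt f$ is uniformly continuous and unimodal. Hence

$$2\omega(t)\le2t\sqrt A\,\sup_z\big|\sqrt{f(z)}-\sqrt{f(z-t)}\big|=o(t).$$

Otherwise, $f$ has a positive one-sided limit at an endpoint of its support. Then $2\omega(t)$ is at least the probability that $Z$ lies within $t$ of that endpoint, which has order $t$. ∎

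### B. Proof of Lemma 5

Lemma 4 implies that

$$\omega(u)\le4(1+|u|/\delta)^2\omega(\delta)\qquad(u\in\mathbb R,\ \delta>0).\tag{6}$$

**Part (i).** Choose the phase of $\beta'$ so that $\langle\beta,\beta'\rangle\ge0$, and let $M=\beta\beta^*-\beta'\beta'^*$. Put $u=\beta-\beta'$ and $v=\beta+\beta'$. Then $M=\frac12(uv^*+vu^*)$ and $\langle u,v\rangle$ is real, so

$$\|M\|_F^2=\tfrac12\big(\|u\|^2\|v\|^2+\langle u,v\rangle^2\big).$$

Since $M$ has rank at most two and $\|v\|\asymp1$, its operator norm $\lambda$ satisfies $\lambda\asymp\operatorname{dist}(\beta,\beta')$.

We have $H^2(P_\beta,P_{\beta'})=\mathbb E\,\omega(X^*MX)$. Up to sign, $X^*MX$ is distributed as $\lambda E_1-\lambda'E_2$, where $0\le\lambda'\le\lambda$ and $E_1,E_2$ are independent standard exponentials. Inequality (6) bounds the expectation above by $C\omega(\lambda)$. The event $\{E_1\ge2,\ E_2\le1\}$ bounds it below by $c\,\omega(\lambda)$.

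**Part (ii).** We first compare $f$ with its local averages. Let $\lambda$ be the length of the interval $\{f\ge\|f\|_\infty/e\}$. By log-concavity, $\{f\ge\|f\|_\infty e^{-t}\}$ has length at most $(1+t)\lambda$ for every $t\ge0$. Integrating over level sets gives $1\le2A\lambda$.

Thus $\{f\ge f(z)/e\}$ is an interval containing $z$ of length at least $1/(2A)$. Since $\delta\le K$,

$$\int_{z-\delta}^{z+\delta}f\ge c\,\delta f(z).\tag{7}$$

Let $\varphi(t)=\frac3{2\delta}(1+|t|/\delta)^{-4}$, $q=f*\varphi$ and $f_u=f(\cdot-u)$. By (7), $f_u/q\le C(1+|u|/\delta)^4$. By convexity of $H^2$ and (6),

$$H^2(f_u,q)\le\int\omega(u-t)\varphi(t)\,dt\le C(1+|u|/\delta)^2\omega(\delta).$$

Consequently,

$$\int\frac{f_u^2}{q}-1=\int(\sqrt{f_u}-\sqrt q)^2\big(1+\sqrt{f_u/q}\big)^2\le C(1+|u|/\delta)^6\omega(\delta).\tag{8}$$

Under $Q$, let $Y-|\langle X,a\rangle|^2$ have density $q$, independently of $X$. Apply (8) with $u=|\langle X,\beta\rangle|^2-|\langle X,a\rangle|^2$. Since

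$$|u|\le|\langle X,\beta-a\rangle|\,\big(|\langle X,\beta\rangle|+|\langle X,a\rangle|\big),$$

we have $\mathbb E u^6\le C\delta^6$. Hence $\mathbb E_{P_\beta}[dP_\beta/dQ]\le1+C\omega(\delta)$. Taking the $n$-th power completes the proof. ∎

## Appendix B. Proof of Proposition 6 (General Achievability Bound)

### A. An Estimator with Isotropic Error

We use the robust tests of Le Cam and Birgé [10], [11]. For laws $P,Q$ with $H(P,Q)=\varepsilon$, there is a test on $n$ i.i.d. samples with the following property. It selects $P$ with probability at least $1-e^{-n\varepsilon^2/9}$ whenever the true law is within Hellinger distance $\varepsilon/3$ of $P$, and likewise for $Q$. The next lemma is their net construction followed by a random rotation.

**Lemma 10.** Let $\Theta=\{\beta\in\mathbb C^j:1/K\le\|\beta\|\le K\}$, $\delta>0$ and $x\ge0$. If $n\omega(\delta)\ge j+x$, there is a randomized estimator $\hat\beta$ such that, for every $\beta\in\Theta$:

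1. $\mathbb P[\operatorname{dist}(\hat\beta,\beta)>C\delta]\le e^{-x}$;
2. the law of $\hat\beta$ is invariant under all unitary maps fixing $\beta$.

*Proof.* Take a maximal $\delta$-separated subset of $\Theta$ for $\operatorname{dist}$, and test every pair of its points. Output a point that wins against all points at distance at least $\lambda\delta$ from it, where $\lambda$ is a large constant. If there is none, output an arbitrary point.

Let $\beta_0$ be a net point within $\delta$ of $\beta$. Suppose that a net point $\beta'$ is at distance in $[2^i\lambda\delta,2^{i+1}\lambda\delta)$ from $\beta_0$, where $i\ge0$. All distances are at most $2K$, so Lemmas 4 and 5(i) give, for large $\lambda$,

$$H^2(P_{\beta'},P_{\beta_0})\ge c\,2^i\lambda\,\omega(\delta)\ge9H^2(P_\beta,P_{\beta_0}).$$

After aligning their phases with $\beta_0$, a volume bound shows that there are at most $(1+2^{i+2}\lambda)^{2j}$ such points. The probability that $\beta_0$ loses to any of them is at most

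$$\sum_{i\ge0}(1+2^{i+2}\lambda)^{2j}e^{-c2^i\lambda(j+x)}\le e^{-x}$$

for large $\lambda$. If it loses to none, the output is within $\lambda\delta$ of $\beta_0$. This proves the first property.

For the second, draw a Haar unitary $V$ and apply this estimator to the pairs $(VX_i,Y_i)$, which have law $P_{V\beta}$. Multiply its output $\tilde\beta$ by $V^*$. The first property is preserved. If a unitary $W$ fixes $\beta$, then $(V,\tilde\beta)$ and $(VW^*,\tilde\beta)$ have the same law, since $\tilde\beta$ depends in law on $V$ only through $V\beta$. Thus $W\hat\beta$ and $\hat\beta$ have the same law. ∎

### B. Comparing Supports

For a small constant $\varepsilon$ and $m\le\ell\le k$, let

$$\delta_\ell=\varepsilon\sqrt{v_\ell\max\{1,k/\Gamma_\ell\}}.$$

Since $v_\ell\le K^2\ell/k$ and $\Gamma_\ell\ge\ell$, we have $\delta_\ell\le\varepsilon K$.

Condition (4) implies $n\omega(\delta_\ell)\ge2k+4\Gamma_\ell$. When $\Gamma_\ell\ge k$, this follows from its first term. Otherwise it follows from the second, because $v_\ell/\Gamma_\ell$ is non-decreasing.

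For every unordered pair of $k$-sets $T,T'$ with $|T\setminus T'|=\ell\ge m$, apply Lemma 10 to the columns in $T\cup T'$, with $\delta=\delta_\ell$ and $x=4\Gamma_\ell$. Say that $T$ *beats* $T'$ if $\|\hat\beta_{T\setminus T'}\|>\|\hat\beta_{T'\setminus T}\|$. Output a set that beats every set with which it is compared, if one exists. This decoder succeeds whenever $S$ wins all of its comparisons.

Fix $S'$ with $|S\setminus S'|=\ell\ge m$, and let $\Delta=S\triangle S'$. Write the corresponding estimate as $\hat\beta=\lambda\beta+h$ with $h\perp\beta$. For small $\varepsilon$, with probability at least $1-e^{-4\Gamma_\ell}$,

$$\|h\|\le C\delta_\ell,\qquad|\lambda|\ge1/2.$$

By invariance, $h=\|h\|w$, where $w$ is uniform on the unit sphere of a complex subspace of dimension $k+\ell-1\ge k$. Thus $\mathbb E\|w_\Delta\|^2\le2\ell/k$.

A 1-Lipschitz function on this sphere exceeds its mean by $t$ with probability at most $2e^{-ckt^2}$ [21, Section 5.1]. Hence $\|w_\Delta\|\le C\min\{1,\sqrt{\Gamma_\ell/k}\}$ except with probability $e^{-4\Gamma_\ell}$.

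On both events, $\|h_\Delta\|\le C\varepsilon\sqrt{v_\ell}<\frac14\sqrt{v_\ell}$. Therefore

$$\|\hat\beta_{S\setminus S'}\|\ge\tfrac12\sqrt{v_\ell}-\|h_\Delta\|>\|h_\Delta\|\ge\|\hat\beta_{S'\setminus S}\|,$$

so $S$ beats $S'$. There are at most $e^{2\Gamma_\ell}$ choices of $S'$, and $\Gamma_\ell\ge\max\{\ell,\log(ep)\}$. The failure probability is thus at most

$$2\sum_{\ell=m}^ke^{-2\Gamma_\ell}\le\frac2{ep}\sum_{\ell\ge1}e^{-\ell}\le\frac1p.\qquad∎$$

## Appendix C. Proof of Proposition 8 (Hidden Index Converse)

With $c_0$ from Lemma 9, set

$$d=k-1,\qquad N=\Big\lfloor\frac{L}{2\log(180/\gamma)}\Big\rfloor,\qquad\kappa=c_0\sqrt N,\qquad\delta=2s\sqrt k\le\frac r2.$$

Since $k\ge L$ and $L$ is large, $1\le N\le d-3$ and $\kappa\ge c_\gamma\sqrt L$. We may assume that $a_k\ge0$.

*Step 1: Reduce to a likelihood ratio.* Let $x_i\in\mathbb C^k$ consist of coordinates $1,\dots,k-1,J$ of the $i$-th measurement vector. With expectations over the prior and the data held fixed, define

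$$\Lambda(\theta)=\prod_{i=1}^nf\big(y_i-|\langle x_i,\theta\rangle|^2\big),\qquad\bar F=\mathbb E\,\Lambda(\theta),\qquad F(z)=\mathbb E\,\Lambda(\theta_1,\dots,\theta_{k-1},z).$$

The density $F(0)$ involves only the first $k-1$ columns. It therefore defines a law $\mathbb P_0$ for the data that does not depend on $J$. For every list decoder, every $j$ and every $B>0$,

$$\mathbb P\big[j\text{ is listed},\ \bar F\le BF(0)\,\big|\,J=j\big]\le B\,\mathbb P_0[j\text{ is listed}].$$

Average over the $p-k+1\ge p/2$ values of $j$, and take $B=2e^{L/2}$. Since the list has at most $m$ elements,

$$\psi_r(\tau)\le\mathbb P\big[F(0)/\bar F<\tfrac12e^{-L/2}\big]+4e^{-L/2}.\tag{9}$$

*Step 2: Show that the posterior is spread out.* Let $\Pi$ be the posterior law of $\theta$ given the pairs $(x_i,y_i)$. Its density with respect to the prior is $\Lambda/\bar F$. Define

$$G=\{\theta:\ \|\theta-a\|\le\delta,\ \ \Lambda(\theta)\le e^k\bar F\}.$$

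Let $\Lambda_Q$ be the conditional density of the observations under the law $Q^n$ of Lemma 5(ii). For the true $\theta$, we have three bounds:

- $\mathbb P[\|\theta-a\|>\delta]\le e^{-k}$, by the Chernoff bound.
- $\mathbb P[\|\theta-a\|\le\delta,\ \Lambda(\theta)>e^{k/2}\Lambda_Q]\le e^{Cn\omega(\delta)-k/2}\le e^{-k/4}$, by Lemma 5(ii) and Markov's inequality.
- $\mathbb P[\Lambda_Q>e^{k/2}\bar F]\le e^{-k/2}$, because $\mathbb E[\Lambda_Q/\bar F]\le1$.

Thus $\mathbb E\,\Pi(G^c)=\mathbb P[\theta\notin G]\le3e^{-k/4}$. It follows that $\Pi(G)\ge1/2$ except with probability $6e^{-k/4}$.

*Step 3: Change coordinates.* Write

$$\theta=\lambda(a+su),\qquad\lambda\in\mathbb C,\quad u\perp a.$$

Let $\nu$ be the image of the restriction $\Pi|_G$ under $\theta\mapsto u$. On $G$, we have $|\lambda-1|\le1/2$ and $\|u\|\le4\sqrt k\le6\sqrt d$.

Under the prior and given $\lambda$, the vector $u$ has law $\mathcal{CN}(0,|\lambda|^{-2}I_d)$. For $|\lambda|\le2$, its density is at most $(4/\pi)^d$. Hence every ball of radius $\rho$ has $\nu$-mass at most

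$$\frac{e^k(4\rho^2)^d}{d!}\le\Big(\frac{4e^3\rho^2}{d}\Big)^d\le\Big(\frac{81\rho^2}d\Big)^d.$$

So $\nu$ satisfies the hypotheses of Lemma 9 whenever $\Pi(G)\ge1/2$.

*Step 4: Relate the likelihood ratio to a projection.* This step is a form of the Savage–Dickey density ratio [22]. The $k$-th coordinate vector equals $(\tau a/r+w)/\sqrt{1+\tau^2}$ for a unit vector $w\perp a$. Therefore

$$\theta_k=\frac{s\lambda}{\sqrt{1+\tau^2}}\Big(\langle u,w\rangle+\frac{\tau r}{s}\Big).$$

The prior density of $\theta_k$ is at most $1/(\pi s^2)$. For every $\rho>0$, it follows that

$$\nu\big[|\langle u,w\rangle+\tau r/s|\le\rho\big]\le\Pi\big[|\theta_k|\le2s\rho\big]\le4\rho^2\sup_{|z|\le2s\rho}\frac{F(z)}{\bar F}.$$

Since $f$ is bounded and upper semicontinuous, Fatou's lemma shows that $F$ is upper semicontinuous. Divide by $4\rho^2$ and let $\rho\downarrow0$. Whenever $g_w$ exists and is continuous, we obtain

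$$\frac{F(0)}{\bar F}\ge\frac\pi4\,g_w(-\tau r/s).\tag{10}$$

*Step 5: Average over the direction.* Independently of everything else, choose $V$ uniformly among the unitary maps taking $a$ to $(r,0,\dots,0)$. Replacing $(\theta,x_i)$ by $(V\theta,Vx_i)$ leaves the observations unchanged. For every value of $V$, it produces the experiment whose prior is centered at $(r,0,\dots,0)$.

The rotated measure $V\nu$ is therefore independent of $V$, and its law does not depend on $\tau$. The vector $Vw$ is uniform on the unit sphere of $\{0\}\times\mathbb C^d$. Rotating $\nu$ and $w$ together does not change $g_w$. So, in computing the law of the right side of (10), we may treat $w$ as uniform and independent of $\nu$.

Since $g_{\zeta w}(z)=g_w(\zeta z)$ for $|\zeta|=1$, we may also give the point $-\tau r/s$ a uniform phase. If $\tau$ has density $2\tau/R^2$ on $[0,R]$, the resulting point is uniform on the disc of radius $\kappa$.

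Apply Lemma 9 conditionally on $\nu$, with $\varepsilon=\gamma/2$. Our choice of $N$ gives $(\varepsilon/90)^N\ge e^{-L/2}$. By (9) and (10),

$$\frac1{R^2}\int_0^R\psi_r(\tau)\,2\tau\,d\tau\le\frac\gamma2+\frac{C_0}N+6e^{-k/4}+4e^{-L/2}\le\gamma$$

for large $L$. ∎

## Appendix D. Proof of Lemma 9 (Densities of Random Projections)

We show that $g_w$ is typically very smooth and is not small at some point of the disc. Interpolation then prevents it from being tiny on much of the disc. All constants here are absolute.

**Bounding the derivatives.** Identify $\mathbb C$ with $\mathbb R^2$. For any $v\in\mathbb C^d$, let

$$\Phi_v(\xi)=\int e^{\mathrm i\,\xi\cdot\langle u,v\rangle}\,\nu(du),\qquad M(v)=\int_{\mathbb R^2}|\xi|^N|\Phi_v(\xi)|\,d\xi.$$

Put $j=N+3\le d$. The hypothesis on balls gives

$$(\nu\otimes\nu)\big[\|u-u'\|^2\le d\cdot y\big]\le\min\{1,(81y)^d\}\le(81y)^j.$$

For $v\sim\mathcal{CN}(0,I_d/d)$, integration by parts then yields

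$$\mathbb E|\Phi_v(\xi)|^2=\iint e^{-|\xi|^2\|u-u'\|^2/(4d)}\,\nu(du)\,\nu(du')\le j!\Big(\frac{324}{|\xi|^2}\Big)^j.$$

With $\rho=18\sqrt j$, we get $\mathbb E|\Phi_v(\xi)|\le\min\{1,(\rho/|\xi|)^{N+3}\}$. Integrating in polar coordinates gives $\mathbb E M(v)\le4\pi\rho^{N+2}$.

Write $v=\|v\|w$, where the two factors are independent. Then $M(v)=\|v\|^{-N-2}M(w)$, and Jensen's inequality gives $\mathbb E\|v\|^{-N-2}\ge1$. Hence

$$\mathbb E M(w)\le4\pi\big(18\sqrt{N+3}\big)^{N+2}.$$

By Fourier inversion, $g_w$ almost surely exists and has $N$ continuous derivatives. By Markov's inequality, there is a constant $C_1\ge1$ such that, except with probability $2^{-N}$,

$$\text{every $N$-th directional derivative of $g_w$ is bounded by }(C_1\sqrt N)^N.\tag{11}$$

Set $c_0=1/(4eC_1)$ and $\kappa=c_0\sqrt N$, and let $\mathbb D$ be the closed disc of radius $\kappa$ about zero.

**Finding a point of large density.** The support condition gives $\mathbb E\int|\langle u,w\rangle|^2\,\nu(du)\le36$. Except with probability $144/\kappa^2$, the projection therefore has mass at most $1/4$ outside $\mathbb D$. It then has mass at least $1/4$ inside $\mathbb D$, so some $z_0\in\mathbb D$ satisfies

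$$g_w(z_0)\ge\frac1{4\pi\kappa^2}>\frac1N.\tag{12}$$

**Interpolating.** Fix $w$ satisfying (11) and (12). Suppose that the closed set

$$E=\{z\in\mathbb D:g_w(z)\le(\varepsilon/90)^N\}$$

has area greater than $\varepsilon\pi\kappa^2$. All of $E$ lies within $2\kappa$ of $z_0$. By polar coordinates about $z_0$, some ray from $z_0$ meets $E$ in a set of length at least $\varepsilon\kappa/4$.

On this ray, choose points of $E$ at distances $0\le t_1<\dots<t_N\le2\kappa$ from $z_0$, with consecutive gaps at least $\varepsilon\kappa/(4N)$. The Lagrange coefficients for evaluation at $z_0$ have absolute sum

$$\sum_{i=1}^N\prod_{l\ne i}\frac{t_l}{|t_i-t_l|}\le\Big(\frac{8N}\varepsilon\Big)^{N-1}\sum_{i=1}^N\frac1{(i-1)!\,(N-i)!}\le\Big(\frac{16e}\varepsilon\Big)^N.$$

By (11), the interpolation remainder is at most

$$\frac{(C_1\sqrt N)^N(2\kappa)^N}{N!}\le(2eC_1c_0)^N=2^{-N}.$$

Thus $g_w(z_0)\le(16e/90)^N+2^{-N}\le2^{1-N}\le1/N$, which contradicts (12).

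So $E$ occupies at most an $\varepsilon$ fraction of $\mathbb D$, unless $w$ lies in a set of probability at most $2^{-N}+144/(c_0^2N)\le C_0/N$. ∎

## References

[1] L. V. Truong and J. Scarlett, "Support recovery in the phase retrieval model: Information-theoretic fundamental limits," *IEEE Trans. Inf. Theory*, vol. 66, no. 12, pp. 7887–7910, 2020. arXiv:1901.10647.

[2] Y. C. Eldar and S. Mendelson, "Phase retrieval: Stability and recovery guarantees," *Appl. Comput. Harmon. Anal.*, 2014.

[3] X. Li and V. Voroninski, "Sparse signal recovery from quadratic measurements via convex programming," *SIAM J. Math. Anal.*, 2013.

[4] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, 2009.

[5] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

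[6] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017. arXiv:1501.07440.

[7] C. Aksoylar, G. Atia, and V. Saligrama, "Sparse signal processing with linear and nonlinear observations: A unified Shannon-theoretic approach," *IEEE Trans. Inf. Theory*, 2017. arXiv:1304.0682.

[8] C. Luneau, J. Barbier, and N. Macris, "Information theoretic limits of learning a sparse rule," *NeurIPS*, 2020. arXiv:2006.11313.

[9] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[10] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, 1973.

[11] L. Birgé, "Robust tests for model selection," in *From Probability to Statistics and Back*, IMS Collections, vol. 9, 2013.

[12] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," *Bernoulli*, 2024. arXiv:2108.07630.

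[13] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," arXiv:2608.18402, 2026.

[14] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci.*, 2013.

[15] D. Donoho and A. Montanari, "High dimensional robust M-estimation: Asymptotic variance via approximate message passing," *Probab. Theory Relat. Fields*, 2016.

[16] Y. Peres and W. Schlag, "Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions," *Duke Math. J.*, 2000.

[17] Y. Yomdin, "Remez-type inequality for smooth functions," in *Geometry and its Applications*. Springer, 2014.

[18] R. Eldan and B. Klartag, "Pointwise estimates for marginals of convex bodies," *J. Funct. Anal.*, 2008. arXiv:0708.2513.

[19] B. Klartag, "Super-Gaussian directions of random vectors," in *Geometric Aspects of Functional Analysis*. Springer, 2017.

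[20] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] J. M. Dickey, "The weighted likelihood ratio, linear hypotheses on normal location parameters," *Ann. Math. Statist.*, 1971.
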